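\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\hel}{hel}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bend}{B_{\mathrm{end}}}
\newcommand{\Explore}{\textnormal{\textsc{Explore}}}

\title{A Competitive Algorithm for Agnostic Active Learning\\ on a Finite Pool}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An active learner is usually handed a finite pool of points. Each point has
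one label, some labels are wrong, and asking twice does not help. The number
of labels needed to find the best hypothesis varies enormously from pool to
pool. Price and Zhou gave an efficient algorithm that competes with the best
possible one when the input distribution is known, labels can be resampled,
and the target error is a large multiple of the noise. They left finite pools
open.

We give a competitive algorithm for every pool, every binary class $H$ and
every accuracy, including exact empirical risk minimization. Suppose some
algorithm finds an empirical risk minimizer with $m^*$ queries whenever the
minimizer makes at most $k$ errors. Then ours does the same, in polynomial
time, with $O(m^*\log^2(|H|+k))$ queries. The labels are adversarial, and
there is no slack in either the noise or the accuracy.

If the benchmark may make $r$ excess errors, our algorithm makes at most
$(1+\gamma)r$, for any fixed $\gamma>0$. Its overhead falls to $O(\log|H|)$
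once $r$ reaches the sampling error of the pool.
\end{abstract}

\section{Introduction}

The promise of active learning is that a few well-chosen labels can do the
work of a fully labeled data set. With all the labels in hand, a learner would
return an empirical risk minimizer. It is therefore basic to ask how few
labels suffice to find that minimizer, and how to choose them.

We study this question for binary classification with adversarial noise. The
input is a pool $\X$ of $n$ points and a class $H\subseteq\{0,1\}^{\X}$, given
as a table, with $|H|\ge2$. A labeling $y\in\{0,1\}^{\X}$ is fixed in advance
and hidden, and a query to $x$ reveals $y(x)$. Write
\[
  \err_y(h):=|\{x\in\X: h(x)\ne y(x)\}|,\qquad
  \opt(y):=\min_{h\in H}\err_y(h).
\]
We are promised that $\opt(y)\le k$ and must output $\hat h\in H$ with
$\err_y(\hat h)\le\opt(y)+r$. Here $k,r\in\{0,\dots,n\}$. Taking $k=n$ removes
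the promise, and taking $r=0$ asks for an exact minimizer.

Without noise ($k=r=0$), greedy splitting is within $O(\log|H|)$ of the best
strategy for the given pool~\cite{Heg95,Das04}. With noise, most guarantees
are stated through quantities such as the disagreement coefficient or the star
number~\cite{BBL06,DHM07,HY15,Han25}. On a particular pool these can be
exponentially larger than what is necessary.

Price and Zhou~\cite{PZ23} obtained an $O(\log|H|)$-competitive algorithm that
tolerates adversarial noise. Their result has three restrictions. The learner
knows the marginal distribution and can draw fresh labels at any point. The
excess error $\eps$ must be a large constant times the noise rate $\eta$. And
the algorithm it is compared with must tolerate a noise rate that is a large
constant times $\eta$. They asked what can be done with a finite pool.

A finite pool is a different problem, because its labels can be used up.
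Deciding the majority of $2k+1$ fixed labels takes at most $2k+1$ queries,
while the same decision takes $\Omega(k^2)$ resampled labels. An optimal
strategy may mix sampling with exhaustive reading in a way that depends on the
pool. Can one efficient algorithm compete with all such strategies?

\paragraph{Our Results.}
We show that it can. Let $m^*(H,k,r)$ be the least $m$ for which some
randomized algorithm, with no limit on its running time, has the following
guarantee. For every $y$ with $\opt(y)\le k$, with probability at least $2/3$,
it makes at most $m$ queries and returns $\hat h\in H$ with
$\err_y(\hat h)\le\opt(y)+r$. Logarithms written $\log$ are to base two.

\begin{theorem}[Competitive Bound]\label{thm:main}
Fix $\gamma\in(0,1]$. Given $H,k,r$ and $\delta\in(0,1/3]$, and query access
to any $y$ with $\opt(y)\le k$, Algorithm~\ref{alg:main} returns with
probability at least $1-\delta$ a hypothesis $\hat h\in H$ with
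\[
  \err_y(\hat h)\le\opt(y)+(1+\gamma)r .
\]
It runs in time polynomial in $|H|$, $n$ and $\log\frac1\delta$, and makes
\[
  O\left(m\cdot\Big(\Lambda+\frac{\log|H|}{r+1}\Big)
  \log\frac{|H|\Lambda}{\delta}\,\log\frac1\delta\right)
\]
queries, where $m=\max\{m^*(H,k,r),1\}$ and
\[
  \Lambda=\log\Big(2+\frac{k\log|H|}{(r+1)(r+\log|H|)}\Big)\le\log(k+2).
\]
The implied constant depends only on $\gamma$. The algorithm is not told
$m^*$.
\end{theorem}

The benchmark has the same noise budget $k$ as the algorithm, and no relation
between $k$ and $r$ is assumed. When $r=0$ the factor $1+\gamma$ disappears as
well, so the two solve exactly the same problem.

\begin{corollary}[Exact Minimization]\label{cor:exact}
For every pool, class $H$ and noise budget $k$, an empirical risk minimizer
can be found with probability $0.99$, in polynomial time, using
$O\big(m^*(H,k,0)\log^2(|H|+k)\big)$ queries.
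\end{corollary}

In other words, for every explicit set of binary strings, one algorithm finds
a Hamming nearest neighbor with a nearly optimal number of coordinate queries.

\paragraph{Extension.}
For constant $\delta$, the overhead in Theorem~\ref{thm:main} is $O(\log|H|)$
as soon as $r\gtrsim\sqrt{k\log|H|}+\log|H|$. This covers learning from a
sampled pool whose size is just the usual passive sample bound.

\begin{corollary}\label{cor:iid}
There is a constant $C$ with the following property. Let $H$ be a finite
class, and let the pool and its hidden labels be
$n\ge C(\eta+\eps)\eps^{-2}\log|H|$ independent samples from an unknown
distribution on which the best error rate in $H$ is at most $\eta$, where
$\eta+\eps\le1$. With probability $0.99$, a hypothesis with excess error rate
at most $\eps$ can be found in polynomial time with $O(m\log|H|)$ queries.
Here $m$ is the benchmark of Theorem~\ref{thm:main} on the pool that was
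drawn, with $k=\lfloor(\eta+\eps)n\rfloor$ and $r=\lfloor\eps n/4\rfloor$.
\end{corollary}

\subsection{Related Work}

The closest work is~\cite{PZ23}. We take from it the competitive viewpoint and
the plan of proving that an informative query exists by running the optimal
algorithm on uninformative labels. Its objective is error $\eta+\eps$, while
ours, for both the algorithm and the benchmark, is excess error over the best
hypothesis. Zhou, Price and Nguyen~\cite{ZPN25} give a polynomially competitive
algorithm for logistic regression, again with resampled labels.

Jain and Jamieson~\cite{JJ19} and Katz-Samuels et al.~\cite{KZJJ21} study
agnostic learning on a pool and give instance-dependent bounds. These are not
guarantees relative to the optimal algorithm for every pool. Golovin, Krause
and Ray~\cite{GKR10} and Jia et al.~\cite{JNNR19} approximate optimal decision
trees under persistent noise drawn from a known stochastic model. Hanneke and
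Yang~\cite{HY15} and Hanneke~\cite{Han25} obtain rates that are minimax over
input distributions. We know of no earlier efficient algorithm for exact
minimization on an arbitrary pool with a polylogarithmic competitive ratio.

\paragraph{Information-based bounds.}
Our inner loop adapts \emph{exploration by optimization}, due to Lattimore and
Szepesv\'ari~\cite{LS20} and developed in~\cite{LG21,FRSS22}. The version
closest to ours is that of Chen and Rakhlin~\cite{CR25}, who keep one weight
for each convex set of models. That method measures progress by information
about the right hypothesis, and its lower bounds use fresh observations. The
next example shows that a pool requires something more.

\begin{example}\label{ex:pool}
Let $k\ge1$ and let $N$ be a power of two. For $j\in[N]$ and $b\in\{0,1\}$,
the hypothesis $h_{j,b}$ writes $j$ in unary on $N$ points, writes $j$ in
binary on $\log N$ blocks of $10k$ points each, and equals $b$ on a last block
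of $2k+1$ points.
\end{example}

This is a noisy variant of an example in~\cite{PZ23}. Sampling the binary
blocks and reading the last block gives
$m^*(H,k,0)=O(k+\log N\log\log N)$. Uniform sampling from the disagreement
region spends $\Omega(N/(k\log N))$ queries before leaving the unary part.
With resampled labels, even the optimal algorithm needs $\Omega(k^2)$ queries
to find $b$. For $N=\Theta(k^{10})$, our algorithm uses $O(k\log^2k)$.

\paragraph{Future Work.}
We do not know that our overhead is optimal. For noiseless labels and zero or
polynomially small failure probability, it is NP-hard to beat a factor
$\Omega(\log|H|)$~\cite{PZ23}. Whether exact minimization needs a second
logarithm is open. Our proof also uses that labels are binary, and the running
time is polynomial in $|H|$ rather than in $\log|H|$.

\section{Algorithm Overview}

Fix a minimizer $h^*$ for the true labeling $y$. Let $\|h-h'\|$ be Hamming
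distance, and set
\[
  L:=\lceil\ln(20|H|)\rceil,\qquad
  D:=\max\{\|h-h'\| : h,h'\in H,\ \|h-h'\|\le 2k+r\}.
\]
Every valid answer is within distance $D$ of $h^*$. For $p,p'\in[0,1]$, write
\[
  v(p):=p(1-p),\qquad
  \hel(p,p'):=(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2
\]
for the variance and the squared Hellinger distance of Bernoulli variables.

\paragraph{Realizable setting.}
Put a prior on $H$. If some point splits off an $\Omega(1/m)$ fraction of the
prior, then querying it makes progress. If no point does, the optimal
algorithm sees the same labels for most targets, so a single answer is right
for most of them. We look for a dichotomy of this kind in the presence of
noise.

\paragraph{Fixed noisy labels: initial attempt.}
There are too many labelings to keep a weight for each one, so we summarize a
set of labelings by its mean $\mu\in[0,1]^{\X}$. The error extends to the
affine function $\err_\mu(h):=\sum_x|\mu(x)-h(x)|$. Define the polytope
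\[
  K^0_h:=\{\mu\in[0,1]^{\X}:\ \err_\mu(h)\le k,\ \
  \err_\mu(h)\le\err_\mu(a)\text{ for all }a\in H\}.
\]
Then $y\in K^0_{h^*}$. A \emph{scenario} is a distribution $\nu$ on $H$
together with a vector $\mu_h\in K^0_h$ for each $h$ in its support. Its
average is $\bar\mu:=\E_{h\sim\nu}\mu_h$. A point $x$ is informative if
$\mu_h(x)$ tends to be far from $\bar\mu(x)$.

If no point is informative, the optimal algorithm cannot tell independent
labels with means $\mu_h$ from independent labels with means $\bar\mu$. We
would like to conclude that its answer on the latter is good for $\mu_h$.

\paragraph{Fixed noisy labels: the challenge.}
This conclusion is false. The answer only has to be good for the labels that
were drawn, and it can be good by luck. For instance, split $\X$ into pairs,
let $H$ consist of their indicators, and take $k=n$. Suppose one hidden pair
has two ones and every other pair has a single one, in a random position.
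Finding the minimizer takes $\Omega(n)$ queries. But with independent labels
of the same means, about a quarter of the pairs have two ones, and $O(1)$
queries find a minimizer.

We remove the luck by \emph{cleaning} the labels. Where $h$ would be wrong with
probability $p$, we make it wrong with the smaller probability
\begin{equation}\label{eq:T}
  T(p):=\frac{e^{\theta p}-1}{e^\theta-1}.
\end{equation}
After cleaning, with good probability no rival gains more than $2L/\theta$
against $h$ by chance. This is in the spirit of scaling a fractional solution
before randomized rounding~\cite{RT87}.

Cleaning toward $h$ can itself reveal $h$. So we first find a \emph{center}
$z\in H$ close to $h^*$, and we clean $\bar\mu$ toward $z$. The two directions
of cleaning differ only on
\[
  S_h:=\{x:h(x)\ne z(x)\},
\]
and what they reveal there is proportional to the variance of the label. This
suggests valuing a query by both its information and its variance. For
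$\kappa\in[0,1]$ and $A\subseteq\X$, let
\[
  J_\kappa(x):=\E_{h\sim\nu}\big[\hel(\mu_h(x),\bar\mu(x))
     +\kappa\,1_{x\in S_h}\,v(\mu_h(x))\big],\qquad
  V_h(A):=\sum_{x\in A}v(\mu_h(x)).
\]

\begin{lemma}[Connection to OPT]\label{lem:opt}
There is an absolute constant $c_0\ge1$ with the following property. Let
$z\in H$, $\theta\ge0$ and $\beta=\min\{1,\theta\}$. Suppose a scenario has
\[
  J_{\beta^2}(x)\le\frac{1}{c_0(1+\theta)m}\qquad\text{for every }x\in\X.
\]
Then there is a distribution $\pi$ on $H$ such that, for independent
$h\sim\nu$ and $a\sim\pi$, with probability at least $1/4$ we have both
$\|a-h\|\le D$ and
\begin{equation}\label{eq:key}
  \err_{\mu_h}(a)-\err_{\mu_h}(h)+2\beta\,V_h(S_h\setminus S_a)
  \le r+\frac{2L}{\theta}.
\end{equation}
For $\theta=0$ the right side of~\eqref{eq:key} is read as $+\infty$.
\end{lemma}

\paragraph{Paying for variance.}
Only $\log|H|$ bits of information about $h^*$ are available. We need a similar
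budget for the variance term. Variance belongs to a scenario, and the true
labels have none, so we tie it to a quantity that does depend on $y$.

For each $h$ we keep a \emph{guess} $g_h\in[0,1]^{S_h}$ of the labels on $S_h$.
The guess needs to be accurate only if $h=h^*$. Define
\[
  \miss_\mu(g_h):=\sum_{x\in S_h}\big[\mu(x)(1-g_h(x))+(1-\mu(x))g_h(x)\big].
\]
A label with variance $v$ is missed by at least $v$ in expectation, whatever
the guess. Once a label has been read we can correct the guess, so it is never
missed again. Hence if $\miss_y(g_{h^*})\le B$, the variance term has a total
budget of $\kappa B$.

At first $B=D$, and we can only afford a small $\theta$, which is too weak to
give an accurate answer. But~\eqref{eq:key} also says that $\mu_h$ has low
variance, and a vector with low variance is itself a good guess. So weak
cleaning yields better guesses, and better guesses pay for stronger cleaning.
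After $O(\Lambda)$ repetitions we can afford $\theta\approx L/(r+1)$, and then
\eqref{eq:key} yields the answer.

\paragraph{From scenarios to queries.}
The algorithm has no prior, so it must do well against all scenarios at once.
We isolate this step. A \emph{task} consists of:
\begin{itemize}
\item polytopes $K_h\subseteq K^0_h$, possibly empty;
\item a set $\Pi$ of decisions, which is a simplex or a cube;
\item a continuous reward $f(\pi,h,\mu)$, affine in $\pi$ and convex in $\mu$,
  such that some decision has nonnegative reward for all $h$ and all
  $\mu\in K_h$;
\item a target $\rho\in(0,1]$ and a rate $\kappa\in[0,1]$.
\end{itemize}
For $M\ge1$, the task is \emph{$M$-easy} if every scenario with $\mu_h\in K_h$
and $\max_xJ_\kappa(x)\le1/M$ admits a decision $\pi$ with
$\E_{h\sim\nu}f(\pi,h,\mu_h)\ge\rho$.

\begin{lemma}[Exploration]\label{lem:explore}
There is a procedure $\Explore$ that takes a task, guesses $(g_h)$, a bound $B$
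and $\delta'\in(0,1/2]$, and has the following guarantees if the task is
$M$-easy. It always makes
\[
  O\Big(\frac M\rho\Big(\log\frac{|H|}{\delta'}+\kappa B\Big)\Big)
\]
queries, without being told $M$. If $y\in K_{h^*}$ and
$\miss_y(g_{h^*})\le B$, then with probability at least $1-\delta'$ it returns
$\pi\in\Pi$ with $f(\pi,h^*,y)\ge\rho/4$. When $\kappa=0$, no center, guesses
or bound are needed.
\end{lemma}

We use three rewards. Let $u:=\lfloor\gamma r/2\rfloor+1$ and
$t_+:=\max\{t,0\}$. In $f_1$ and $f_3$ the decision is a distribution $\pi$ on
$H$. In $f_2$ it is a new family of guesses $g'$.
\begin{align*}
  f_1(\pi,h,\mu)&:=\Pr_{a\sim\pi}\big[\|a-h\|\le D\big],\\
  f_2(g',h,\mu)&:=1-\miss_\mu(g'_h)/B,\\
  f_3(\pi,h,\mu)&:=\E_{a\sim\pi}
     \Big(1-\frac{\err_\mu(a)-\err_\mu(h)}{r+u}\Big)_+ .
\end{align*}
The remaining parameters are
\[
  c_1:=\frac{40}{\gamma},\qquad
  \kappa(B):=\min\Big\{1,\frac{c_1L}{B}\Big\},\qquad
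  \Bend:=c_1\max\Big\{\frac u4,\frac{u^2}{16L}\Big\}.
\]
Let $P$ be the least nonnegative integer with $(63/64)^PD\le\Bend$. Every call
to $\Explore$ uses $\delta'=1/(2P+4)$.

\begin{algorithm}[ht]
\caption{Competitive Algorithm for a Finite Pool}\label{alg:main}
\begin{algorithmic}
\For{each of $O(\gamma^{-1}\log\frac1\delta)$ independent trials}
  \State \textbf{Stage 1: Find a center}
  \State $\pi\gets\Explore$ with polytopes $K^0_h$, reward $f_1$, target $1/4$, rate $0$
  \State Draw $z\sim\pi$; this defines the sets $S_h$
  \State \textbf{Stage 2: Improve the guesses}
  \State $B\gets D$, and $g_h\gets0$ for every $h$
  \While{$B>\Bend$}
    \State $K_h\gets\{\mu\in K^0_h:\miss_\mu(g_h)\le B\}$ if $|S_h|\le D$, and $K_h\gets\emptyset$ otherwise
    \State $g\gets\Explore$ with polytopes $K_h$, reward $f_2$, target $1/16$, rate $\kappa(B)$, guesses $g$, bound $B$
    \State $B\gets 63B/64$
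  \EndWhile
  \State \textbf{Stage 3: Generate a candidate}
  \State $\pi\gets\Explore$ with polytopes $K^0_h$, reward $f_3$, target $\gamma/24$, rate $\kappa(\Bend)$, guesses $g$, bound $\Bend$
  \State Draw $a\sim\pi$ and add it to the list of candidates
\EndFor
\State \textbf{Stage 4: Choose among the candidates}
\State \Return the candidate selected by Lemma~\ref{lem:select}
\end{algorithmic}
\end{algorithm}

\paragraph{Remark 1:} The algorithm never cleans a label. The map $T$ is used
only to build inputs on which we run the optimal algorithm in the analysis.

\paragraph{Remark 2:} If $k\le\gamma r/4$, which corresponds to the regime
of~\cite{PZ23} and includes $k=r=0$, a center within distance $D$ of $h^*$
already has excess error at most $(1+\gamma/2)r$. Stages 2 and 3 can then be
skipped, and the overhead for constant $\delta$ is $O(\log|H|)$.

\section{Proof of Lemma~\ref{lem:opt}}

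We use that $\sqrt{\hel}$ is a metric, and that squared Hellinger distance is
jointly convex, is subadditive over independent coordinates, and does not
increase under a map. Also $\hel(p,p')$ is at most both $2|p-p'|$ and
$(p-p')^2/v(p)$, so
\begin{equation}\label{eq:move}
  |p-p'|\le c\,v(p)\quad\Longrightarrow\quad
  \hel(p,p')\le\min\{2c,c^2\}\,v(p).
\end{equation}
For $\theta=0$, let $T$ be the identity.

\begin{lemma}\label{lem:clean}
For all $p,p'\in[0,1]$ the map~\eqref{eq:T} satisfies:
\begin{enumerate}
\item[(a)] $0\le p-T(p)\le\theta\,v(p)$;
\item[(b)] $\hel(T(p),T(p'))\le(1+\theta)\hel(p,p')$;
\item[(c)] if $\xi$ is Bernoulli with mean $T(p)$, then
  $\E e^{\theta\xi}=e^{\theta p}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume $\theta>0$. Part (c) restates the definition. Let $G$ be Poisson with
parameter $\theta$, conditioned on $G\ge1$. Then $T(p)=\E p^G$ and
$\E G=\theta/(1-e^{-\theta})\le1+\theta$. Part (a) follows from
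$0\le p-p^G\le(G-1)v(p)$. Since $p^G$ is the mean of the AND of $G$ independent
bits with mean $p$, we have $\hel(p^G,(p')^G)\le G\hel(p,p')$. Joint convexity
gives (b).
\end{proof}

The next lemma is a form of the known subadditivity of Hellinger distance
along an adaptive interaction~\cite{Jay09,FKQR21}. We include a proof.

\begin{lemma}\label{lem:tv}
Consider a randomized algorithm that never repeats a query. Let $\mathsf P$ and
$\mathsf Q$ be the laws of its transcript, including its coins, when the labels
are independent with means $p,q\in[0,1]^{\X}$ respectively. Their total
variation distance is at most $\sqrt{8\Sigma}$, where
\[
  \Sigma:=\E_{\mathsf Q}\sum_{x\text{ queried}}\hel(p(x),q(x)).
\]
\end{lemma}
\begin{proof}
Work under $\mathsf Q$. Let $\ell_t$ be the likelihood ratio of $\mathsf P$ to
$\mathsf Q$ after $t$ queries, and let $\ell$ be its final value. The total
variation distance is $\E(1-\ell)_+$. Let $Y$ be the value of $\sqrt{\ell_t}$
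at the first time it is at least $2$, or $\sqrt\ell$ if there is no such time.

A query to $x$ multiplies $\sqrt{\ell_t}$ by a factor with conditional mean
$1-\hel(p(x),q(x))/2$. Before stopping we have $\sqrt{\ell_t}<2$, so
$\E Y\ge1-\Sigma$. As $\ell_t$ is a supermartingale, $\E Y^2\le1$. Thus
$\E(Y-1)^2\le2\Sigma$. Whether or not we stopped early,
$(1-\ell)_+\le2|Y-1|$, and Cauchy--Schwarz completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Let $\A$ be an optimal algorithm. We may assume that on every input it makes at
most $m$ queries, never repeats one, and returns a member of $H$. Write
$T_0(p):=T(p)$ and $T_1(p):=1-T(1-p)$, so that $T_j$ cleans toward the label
$j$.

Obtain $\tilde\mu_h$ from $\mu_h$ by moving each coordinate $x\in S_h$ a
distance $\beta v(\mu_h(x))$ toward $h(x)$. It stays in $[0,1]^{\X}$ because
$\beta\le1$. Define
\[
  p_h(x):=T_{h(x)}(\tilde\mu_h(x)),\qquad q(x):=T_{z(x)}(\bar\mu(x)).
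\]
Let $\pi$ be the law of the output of $\A$ on independent labels with means
$q$. These labels need not satisfy the promise.

\paragraph{The output on $p_h$.}
Fix $h$, and draw independent labels $y'$ with means $p_h$. The count
$\err_{y'}(h)$ is a sum of independent Bernoulli variables, with mean at most
$\err_{\mu_h}(h)\le k$. By a theorem of Jogdeo and Samuels~\cite{JS68}, such a
sum with mean at most an integer $k$ is at most $k$ with probability at least
$1/2$.

For $a\in H$, let $A=\{x:a(x)\ne h(x)\}$, and let $E_A$ be the number of errors
of $h$ on $A$ under $y'$. By Lemma~\ref{lem:clean}(c) and Markov's inequality,
except with probability $e^{-L}$,
\[
  E_A\le\sum_{x\in A}|\tilde\mu_h(x)-h(x)|+\frac L\theta
  =\sum_{x\in A}|\mu_h(x)-h(x)|-\beta V_h(S_h\setminus S_a)+\frac L\theta .
\]
Here we used $A\cap S_h=S_h\setminus S_a$. Since
$\err_{y'}(a)-\err_{y'}(h)=|A|-2E_A$, this gives
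\begin{equation}\label{eq:noluck}
  \err_{y'}(a)-\err_{y'}(h)\ge
  \err_{\mu_h}(a)-\err_{\mu_h}(h)+2\beta V_h(S_h\setminus S_a)-\frac{2L}\theta .
\end{equation}
So with probability at least $\frac12-|H|e^{-L}\ge\frac9{20}$, we have
$\err_{y'}(h)\le k$ and~\eqref{eq:noluck} holds for all $a$ at once.

On any such $y'$, with probability at least $2/3$, the output $a$ of $\A$ has
$\err_{y'}(a)\le\err_{y'}(h)+r$. Then~\eqref{eq:key} holds, and
$\|a-h\|\le2k+r$, which implies $\|a-h\|\le D$. Both conclusions depend only on
the pair $(h,a)$, and we have shown that they hold with probability at least
$3/10$ when $\A$ is run on $p_h$.

\paragraph{Replacing $p_h$ by $q$.}
If $x\notin S_h$, both cleanings have the same direction, and
Lemma~\ref{lem:clean}(b) gives
\[
  \hel(p_h(x),q(x))\le(1+\theta)\hel(\mu_h(x),\bar\mu(x)).
\]
If $x\in S_h$, put $v=v(\mu_h(x))$. The variance function is $1$-Lipschitz, so
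$v(\tilde\mu_h(x))\le2v$. By Lemma~\ref{lem:clean}(a),
\[
  |p_h(x)-\mu_h(x)|\le\beta v+2\theta v\le3\theta v,\qquad
  |T_{z(x)}(\mu_h(x))-\mu_h(x)|\le\theta v .
\]
Apply the triangle inequality along $p_h(x)$, $\mu_h(x)$, $T_{z(x)}(\mu_h(x))$,
$q(x)$. Using~\eqref{eq:move} and $\min\{\theta,\theta^2\}=\theta\beta$,
\[
  \hel(p_h(x),q(x))\le
  3\big(9\theta\beta v+2\theta\beta v+(1+\theta)\hel(\mu_h(x),\bar\mu(x))\big).
\]
Since $\theta\beta\le(1+\theta)\beta^2$, the two cases together give
\[
  \E_{h\sim\nu}\hel(p_h(x),q(x))\le33(1+\theta)J_{\beta^2}(x)\le\frac{33}{c_0m}
  \qquad\text{for every }x.
\]
The queries that $\A$ makes on $q$ do not depend on $h$, and there are at most
$m$ of them. By Lemma~\ref{lem:tv} and Jensen's inequality, the total variation
distance between the runs on $p_h$ and on $q$ is at most $\sqrt{264/c_0}$ on
average over $h$. For large $c_0$ this is at most $1/20$. The two conclusions
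therefore hold for $a\sim\pi$ with probability at least
$\frac3{10}-\frac1{20}=\frac14$.
\end{proof}

\section{Conclusion}

On any finite pool with adversarial labels, a polynomial-time algorithm can
find an empirical risk minimizer with only a polylogarithmic factor more labels
than the best strategy for that pool and that noise budget. At the accuracies
needed for learning from a sample, the factor is $O(\log|H|)$. The proof shows
that two kinds of progress suffice to keep up with every strategy: learning
which hypothesis is best, and reading labels that cannot be predicted.

\begin{thebibliography}{99}\small
\bibitem{BBL06} M.-F. Balcan, A. Beygelzimer and J. Langford. Agnostic active
learning. \emph{ICML}, 2006.
\bibitem{CR25} F. Chen and A. Rakhlin. Decision making in changing
environments: Robustness, query-based learning, and differential privacy.
arXiv:2501.14928, 2025.
\bibitem{Das04} S. Dasgupta. Analysis of a greedy active learning strategy.
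\emph{NeurIPS}, 2004.
\bibitem{DHM07} S. Dasgupta, D. Hsu and C. Monteleoni. A general agnostic
active learning algorithm. \emph{NeurIPS}, 2007.
\bibitem{FKQR21} D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical
complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem{FRSS22} D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the
complexity of adversarial decision making. \emph{NeurIPS}, 2022.
\bibitem{GKR10} D. Golovin, A. Krause and D. Ray. Near-optimal Bayesian active
learning with noisy observations. \emph{NeurIPS}, 2010.
\bibitem{GLS88} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric
Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{Han25} S. Hanneke. Agnostic active learning is always better than
passive learning. \emph{NeurIPS}, 2025.
\bibitem{HY15} S. Hanneke and L. Yang. Minimax analysis of active learning.
\emph{JMLR} 16, 2015.
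\bibitem{Heg95} T. Heged\H{u}s. Generalized teaching dimensions and the query
complexity of learning. \emph{COLT}, 1995.
\bibitem{JJ19} L. Jain and K. Jamieson. A new perspective on pool-based active
classification and false-discovery control. \emph{NeurIPS}, 2019.
\bibitem{Jay09} T. S. Jayram. Hellinger strikes back: A note on the multi-party
information complexity of AND. \emph{APPROX--RANDOM}, 2009.
\bibitem{JNNR19} S. Jia, V. Nagarajan, F. Navidi and R. Ravi. Optimal decision
tree with noisy outcomes. \emph{NeurIPS}, 2019.
\bibitem{JS68} K. Jogdeo and S. M. Samuels. Monotone convergence of binomial
probabilities and a generalization of Ramanujan's equation. \emph{Annals of
Mathematical Statistics} 39, 1968.
\bibitem{KZJJ21} J. Katz-Samuels, J. Zhang, L. Jain and K. Jamieson. Improved
algorithms for agnostic pool-based active classification. \emph{ICML}, 2021.
\bibitem{LG21} T. Lattimore and A. Gy\"orgy. Mirror descent and the information
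ratio. \emph{COLT}, 2021.
\bibitem{LS20} T. Lattimore and C. Szepesv\'ari. Exploration by optimisation in
partial monitoring. \emph{COLT}, 2020.
\bibitem{PZ23} E. Price and Y. Zhou. A competitive algorithm for agnostic
active learning. \emph{NeurIPS}, 2023. arXiv:2310.18786.
\bibitem{RT87} P. Raghavan and C. Thompson. Randomized rounding: A technique
for provably good algorithms and algorithmic proofs. \emph{Combinatorica} 7,
1987.
\bibitem{ZPN25} Y. Zhou, E. Price and T. Nguyen. Near-polynomially competitive
active logistic regression. \emph{AISTATS}, 2025.
\end{thebibliography}

\appendix

\section{Query Complexity Upper Bound}

This appendix proves Lemma~\ref{lem:explore} and then Theorem~\ref{thm:main}.
Implied constants may depend on $\gamma$.

\subsection{Notation}

We first specify $\Explore$. If every $K_h$ is empty, it returns any decision.
Otherwise it keeps positive weights $w(h)$, initially $1/|H|$, and a working
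copy $\hat g$ of the guesses. The task stays fixed throughout the call. Seeing
label $j$ at $x$ incurs the \emph{charge}
\[
  \phi(h,x,j):=\kappa\,1_{x\in S_h}\,|j-\hat g_h(x)|\in[0,1].
\]
A \emph{plan} consists of a decision $\pi$, a distribution $q$ on $\X$, and
numbers $b(h,x,j)\in[-\frac12,\frac12]$ such that
\begin{equation}\label{eq:budget}
  \sum_hw(h)\,b(h,x,j)\le0\qquad\text{for all }x\in\X,\ j\in\{0,1\}.
\end{equation}
Its \emph{score} against $(h,\mu)$ is
\[
  \sigma(h,\mu):=\E_{x\sim q}\ \E_{j\sim\mathrm{Ber}(\mu(x))}
  \Big[b(h,x,j)-2b(h,x,j)^2+\tfrac13\phi(h,x,j)\Big],
\]
and its \emph{value} at step size $\tau>0$ is
\[
  \min_{h\in H,\ \mu\in K_h}\ \big[\tau f(\pi,h,\mu)+\sigma(h,\mu)\big].
\]
Let $W:=\lceil\ln(|H|/\delta')\rceil+\kappa B$. Round $t$ has two steps.
\begin{enumerate}
\item For $\tau=1,\frac12,\frac14,\dots$, compute a plan whose value is within
$\tau\rho/2$ of the maximum. Accept the first one with value at least
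$\tau\rho/2$. Call its step size $\tau_t$ and its decision $\pi_t$.
\item Query $x\sim q$. For every $h$, multiply $w(h)$ by $1+b(h,x,y(x))$, and
set $\hat g_h(x)\gets y(x)$ if $x\in S_h$.
\end{enumerate}
The procedure stops once $\sum_t\tau_t\ge4W/\rho$, and returns
$\sum_t\tau_t\pi_t/\sum_t\tau_t$. A repeated query is allowed, and is counted
again in our bounds.

\subsection{Potential Growth}

The potential is $\ln w(h^*)$ plus the charges to $h^*$ so far, and the score
measures its growth. We show that some plan always earns either reward or
score.

\begin{lemma}\label{lem:plan}
If the task is $M$-easy and $\tau\le1/(64M)$, then for any weights and working
guesses some plan has value at least $\tau\rho$.
\end{lemma}
\begin{proof}
Use the variables $\tilde b(h,x,j)=q(x)b(h,x,j)$. The plans then form a
polytope. On it,
\[
  q(x)(b-2b^2)=\tilde b-2\tilde b^2/q(x)
\]
is continuous and concave, with value $0$ when $q(x)=0$. By the minimax
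theorem, it suffices to find, for each distribution on pairs $(h,\mu)$ with
$\mu\in K_h$, a plan with $\E[\tau f+\sigma]\ge\tau\rho$. The payoff is convex
in $\mu$, so replacing $\mu$ by its conditional mean $\mu_h\in K_h$ given $h$
can only lower the expectation. We may therefore assume that the distribution
is a scenario.

If $\max_xJ_\kappa(x)\le1/M$, choose a decision with $\E f\ge\rho$ and set
$b=0$. The score is nonnegative, so we are done.

Otherwise fix $x$ with $J_\kappa(x)>1/M$. Put all the mass of $q$ on $x$, and
choose a decision with nonnegative reward. It is enough to find $b$ with
$\E\sigma\ge J_\kappa(x)/64$. Let $\lambda$ be the normalized weights, and
consider two laws for a pair $(h,j)$:
\begin{itemize}
\item under $\mathsf P$, $h\sim\nu$ and then $j\sim\mathrm{Ber}(\mu_h(x))$;
\item under $\mathsf Q$, $h\sim\lambda$ and $j\sim\mathrm{Ber}(\bar\mu(x))$
  independently.
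\end{itemize}
Let $F=(\mathsf P-\mathsf Q)/(\mathsf P+\mathsf Q)\in[-1,1]$, with $0/0=0$, and
\[
  \chi:=\sum_{h,j}\frac{(\mathsf P-\mathsf Q)^2}{\mathsf P+\mathsf Q}
  =\E_{\mathsf P}F-\E_{\mathsf Q}F=\E_{\mathsf P}F^2+\E_{\mathsf Q}F^2 .
\]
Set $\bar F(j)=\sum_h\lambda(h)F(h,j)$ and $b(h,x,j)=(F(h,j)-\bar F(j))/8$,
with $b=0$ at other points. Then $|b|\le1/4$ and~\eqref{eq:budget} holds. The
label $j$ has the same law under $\mathsf P$ and $\mathsf Q$, so
$\E_{\mathsf P}\bar F=\E_{\mathsf Q}F$ and
$\E_{\mathsf P}\bar F^2\le\E_{\mathsf Q}F^2$. Hence
\[
  \E_{\mathsf P}b=\frac\chi8,\qquad \E_{\mathsf P}b^2\le\frac\chi{32},\qquad
  \E_{\mathsf P}[b-2b^2]\ge\frac\chi{16}.
\]

To compare $\chi$ with $J_\kappa$, let $\mathsf Q'$ be $\mathsf Q$ with $\nu$ in
place of $\lambda$. Taking the marginal of $h$ does not increase Hellinger
distance, so
\[
  \|\sqrt{\mathsf Q'}-\sqrt{\mathsf Q}\|_2=\|\sqrt\nu-\sqrt\lambda\|_2
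  \le\|\sqrt{\mathsf P}-\sqrt{\mathsf Q}\|_2\le\sqrt\chi .
\]
By the triangle inequality,
\[
  \E_{h\sim\nu}\hel(\mu_h(x),\bar\mu(x))
  =\|\sqrt{\mathsf P}-\sqrt{\mathsf Q'}\|_2^2\le4\chi .
\]
Finally, $p(1-g)+(1-p)g\ge\min\{p,1-p\}\ge v(p)$ for all $p,g\in[0,1]$. Thus
$\E_{\mathsf P}\phi\ge\kappa\E_{h\sim\nu}[1_{x\in S_h}v(\mu_h(x))]$. Adding the
two contributions gives $\E\sigma\ge J_\kappa(x)/64$.
\end{proof}

\subsection{Concentration of the Potential}

\begin{proof}[Proof of Lemma~\ref{lem:explore}]
By Lemma~\ref{lem:plan}, every accepted step size is at least $1/(128M)$. So
there are at most $512MW/\rho+1$ rounds, which is the query bound.

Now assume $y\in K_{h^*}$ and $\miss_y(g_{h^*})\le B$. Let $w_t$ be the weights
after round $t$. Let $\phi_t$ be the charge to $h^*$ in that round, and let
$\sigma_t$ be the score of that round's plan against $(h^*,y)$. Note that
$\sigma_t$ is determined before the query is drawn. For $|b|\le\frac12$ and
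$\phi\in[0,1]$,
\[
  \frac{e^{-\phi}}{1+b}\le\frac{1-\phi/2}{1+b}\le1-b+2b^2-\frac\phi3 .
\]
The conditional expectation of the right side in round $t$ is
$1-\sigma_t\le e^{-\sigma_t}$. Therefore
\[
  Z_t:=\frac1{w_t(h^*)}\exp\Big(\sum_{i\le t}(\sigma_i-\phi_i)\Big)
\]
is a nonnegative supermartingale with $Z_0=|H|$. With probability at least
$1-\delta'$, its final value is at most $|H|/\delta'$.

By~\eqref{eq:budget} the total weight never increases, so $w_t(h^*)\le1$. Each
point is charged only the first time it is queried, so
$\sum_t\phi_t\le\kappa\miss_y(g_{h^*})\le\kappa B$. On the event above, it
follows that $\sum_t\sigma_t\le W$.

Every accepted plan has $\tau_tf(\pi_t,h^*,y)+\sigma_t\ge\tau_t\rho/2$. Sum
over $t$ and use that $f$ is affine in the decision. The returned decision has
reward at least $\rho/2-W/\sum_t\tau_t\ge\rho/4$.
\end{proof}

\subsection{Bounding the Difficulty of the Three Tasks}

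For $B>0$, let $\theta(B)>0$ solve $\min\{\theta,\theta^2\}=c_1L/B$. With
$\theta=\theta(B)$ and $\beta=\min\{1,\theta\}$, we have
\begin{equation}\label{eq:params}
  \theta\beta=\frac{c_1L}B,\qquad \kappa(B)=\beta^2,\qquad
  \kappa(B)B\le c_1L .
\end{equation}
The function $\theta(B)$ is decreasing, and $\Bend$ was chosen so that
$\theta(\Bend)=4L/u$. We will also use $r\le2u/\gamma$.

\begin{lemma}\label{lem:easy}
The following hold whatever happened earlier in the algorithm.
\begin{enumerate}
\item[(a)] The task of Stage 1 is $O(m)$-easy.
\item[(b)] A task of Stage 2 with bound $B>\Bend$ is
  $O((1+\theta(B))m)$-easy.
\item[(c)] The task of Stage 3 is $O((1+\theta(\Bend))m)$-easy.
\end{enumerate}
\end{lemma}
\begin{proof}
The rewards $f_1$ and $f_3$ are nonnegative, and $f_2\ge0$ on $K_h$ for the
decision $g'=g$. So all three are tasks as defined. Part (a) is
Lemma~\ref{lem:opt} with $\theta=0$.

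For (c), apply Lemma~\ref{lem:opt} with $\theta=4L/u$. With probability at
least $1/4$ we get $\err_{\mu_h}(a)-\err_{\mu_h}(h)\le r+u/2$. Hence
\[
  \E f_3\ge\frac14\cdot\frac{u/2}{r+u}\ge\frac\gamma{24}.
\]

For (b), we first bound $D$. Since the loop is running,
$D>\Bend\ge c_1u^2/(16L)$, and so $r^2=O(DL)$. Apply Lemma~\ref{lem:pair}
to a pair at distance $D$. As $(D-2k)_+\le r$, it gives $D^2=O(mDL)$. That is,
\begin{equation}\label{eq:D}
  D\le c_2\,mL
\end{equation}
for a constant $c_2$ depending only on $\gamma$.

Let $\theta=\theta(B)$ and $M=c_3(1+\theta)m$, where
$c_3=\max\{c_0,128c_2/c_1\}$. Take a scenario with $\mu_h\in K_h$ and
$\max_xJ_{\beta^2}(x)\le1/M$. Draw $h\sim\nu$ and $a\sim\pi$ as in
Lemma~\ref{lem:opt}, and let $\mathcal G$ be the event of probability at least
$1/4$ in that lemma. We bound the variance of $\mu_h$ on the two parts of $S_h$
separately.

Since $\theta\le4L/u$, we have $r\le8L/(\gamma\theta)$. Since $\mu_h\in K^0_h$,
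the difference of errors in~\eqref{eq:key} is nonnegative. So on $\mathcal G$,
\[
  V_h(S_h\setminus S_a)\le\frac1{2\beta}\Big(r+\frac{2L}\theta\Big)
  \le\frac{5L}{\gamma\theta\beta}=\frac B8 .
\]
On $\mathcal G$ we also have $|S_a|\le|S_h|+\|a-h\|\le2D$. Every point $x$
satisfies $\E_h[1_{x\in S_h}v(\mu_h(x))]\le1/(M\beta^2)$, and $a$ is
independent of $h$. Using~\eqref{eq:D} and $(1+\theta)\beta^2\ge\theta\beta$,
\[
  \E\big[1_{|S_a|\le2D}\,V_h(S_h\cap S_a)\big]\le\frac{2D}{M\beta^2}
  \le\frac{2c_2L}{c_3\theta\beta}\le\frac B{64}.
\]
By Markov's inequality, the probability that $\mathcal G$ holds and
$V_h(S_h\cap S_a)>B/8$ is at most $1/8$. Therefore $V_h(S_h)\le B/4$ with
probability at least $1/8$ over $h\sim\nu$.

For these $h$, let $g'_h$ be the restriction of $\mu_h$ to $S_h$. Then
$\miss_{\mu_h}(g'_h)=2V_h(S_h)\le B/2$, so the reward is at least $1/2$. For all
other $h$, keep $g'_h=g_h$, with nonnegative reward. This decision has
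$\E f_2\ge1/16$.
\end{proof}

\subsection{Choosing Among the Candidates}

\begin{lemma}\label{lem:select}
Given $s$ hypotheses from $H$, we can select one with
$O\big(sm(L+\log\frac s\delta)\big)$ queries so that the following holds. If
$\opt(y)\le k$ and some candidate has error at most $\opt(y)+(1+\gamma/2)r$,
then with probability at least $1-\delta/2$ the selected one has error at most
$\opt(y)+(1+\gamma)r$.
\end{lemma}
\begin{proof}
Go through the list, keeping an incumbent $a$. For a challenger $a'$, set
\[
  \Delta=\|a-a'\|,\qquad\Gamma=(\Delta-2k)_++r,\qquad t=\gamma\Gamma/20 .
\]
Estimate $\err_y(a)-\err_y(a')$ to within $t$, with failure probability
$\delta/(2s)$. This can be done by reading all $\Delta$ points of disagreement
or, if $t>0$, by sampling $O(\Delta^2t^{-2}\log\frac s\delta+1)$ of them and
using Hoeffding's inequality. Use the cheaper method. Replace $a$ by $a'$ if
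the estimate exceeds $t$.

By Lemma~\ref{lem:pair}, $\Delta^2/\Gamma^2=O(m)$ if $\Gamma^2>\Delta L$, and
$\Delta=O(mL)$ otherwise. This gives the query bound.

Suppose all estimates are accurate. Then the error of the incumbent never
increases, so we are done if the good candidate ever becomes the incumbent. If
instead it is a rejected challenger $a'$, then $\err_y(a)\le\err_y(a')+2t$.
Hence
\[
  \Delta\le\err_y(a)+\err_y(a')\le2k+3r+2t .
\]
It follows that $\Gamma\le4r+\Gamma/10$, so $\Gamma\le5r$ and
$2t\le\gamma r/2$. The incumbent thus already has error at most
$\opt(y)+(1+\gamma)r$.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Correctness.} Consider one trial, which calls $\Explore$ a total of $P+2$
times. If the first call succeeds, then $\|z-h^*\|\le D$ with probability at
least $1/16$. In that case $\miss_y(g_{h^*})\le|S_{h^*}|\le D=B$ at the start
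of Stage 2.

While $\miss_y(g_{h^*})\le B$, we have $y\in K_{h^*}$, so
Lemma~\ref{lem:explore} applies. A successful call returns guesses with reward
at least $1/64$, which means $\miss_y(g_{h^*})\le63B/64$. Thus, if all calls so
far succeed, $\miss_y(g_{h^*})\le\Bend$ at the start of Stage 3.

A successful last call gives $f_3(\pi,h^*,y)\ge\gamma/96$. Each term in $f_3$
is at most $1$, and is positive only if $\err_y(a)-\opt(y)<r+u$. Errors are
integers, so such an $a$ has excess error at most $r+u-1\le(1+\gamma/2)r$. The
trial therefore produces such a candidate with probability at least
\[
  (1-\delta')^{P+2}\cdot\frac1{16}\cdot\frac\gamma{96}\ge\frac\gamma{3072}.
\]
With $O(\gamma^{-1}\log\frac1\delta)$ trials, some trial does so except with
probability $\delta/2$. Lemma~\ref{lem:select} finishes the argument.

\emph{Queries.} We have $D\le2k+r$ and
$\Bend=\Theta\big((r+1)(r+L)/L\big)$, so $P=O(\Lambda)$. By
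Lemmas~\ref{lem:explore} and~\ref{lem:easy} and by~\eqref{eq:params}, a call
with parameter $\theta$ makes $O((1+\theta)m\log(|H|\Lambda))$ queries. In
Stage 2, $\theta(B)$ grows by a factor of at least $\sqrt{64/63}$ per call and
stays below $\theta(\Bend)=4L/u=O(L/(r+1))$. Summing the geometric series, one
trial makes
\[
  O\Big(m\Big(\Lambda+\frac L{r+1}\Big)\log(|H|\Lambda)\Big)
\]
queries. Multiplying by the number of trials and adding the cost of
Lemma~\ref{lem:select} gives the stated bound.

\emph{Running time.} Since $m\le n$, there are polynomially many rounds, and
every step size tried is at least inverse polynomial. For a fixed plan and a
fixed $h$, minimizing $\tau f+\sigma$ over $K_h$ is a linear program of
polynomial size, for each of $f_1,f_2,f_3$. So we can compute the value of a
plan and a supergradient. In the variables $(\pi,q,\tilde b)$, the value is a
concave function with polynomial Lipschitz constant on an explicit polytope.
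The ellipsoid method maximizes it to within $\tau\rho/4$ in polynomial
time~\cite{GLS88}. We then round $\pi$ and $q$ within their domains, and round
$b$ down, using a fixed polynomial number of bits. This
preserves~\eqref{eq:budget}, loses at most another $\tau\rho/4$, and keeps all
numbers of polynomial length.
\end{proof}

Corollary~\ref{cor:exact} is the case $r=0$. There $m^*\ge1$, because no single
output is correct for both $y=h$ and $y=h'$ when $h\ne h'$.

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
Let $p_h$ be the true error rate of $h$, and let $p^*=\min_hp_h\le\eta$. For
large $C$, Bernstein's inequality and a union bound show that, with probability
at least $0.995$,
\[
  \Big|\frac{\err_y(h)}n-p_h\Big|\le
  \frac\eps8\max\Big\{1,\frac{p_h}{\eta+\eps}\Big\}
  \qquad\text{for all }h\in H .
\]
Then $\opt(y)\le(p^*+\eps/8)n$, so the promise holds. Also, every $h$ with
$p_h>p^*+\eps$ has $\err_y(h)>(p^*+7\eps/8)n$.

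Run Algorithm~\ref{alg:main} on the restriction of $H$ to the pool, with
$\gamma=1$ and $\delta=0.005$. (If the restriction has one element, no queries
are needed.) When it succeeds, its output has at most $(p^*+5\eps/8)n$ errors,
and so has excess error rate at most $\eps$. Finally, the assumption on $n$
gives $\log|H|=O(r+1)$ and $k\log|H|=O((r+1)^2)$. Thus $\Lambda=O(1)$, and the
number of queries is $O(m\log|H|)$.
\end{proof}

\section{Query Complexity Lower Bound}

It remains to prove the bound used in Lemmas~\ref{lem:easy}
and~\ref{lem:select}. It is the usual two-point argument, with room left for
the luck of the other hypotheses.

\begin{lemma}\label{lem:pair}
Let $h,h'\in H$ be at distance $\Delta$, and let $\Gamma=(\Delta-2k)_++r$. Then
\[
  \Delta^2=O\big(m(\Gamma^2+\Delta L)\big),
\]
with an absolute implied constant.
\end{lemma}
\begin{proof}
Let $s=2\Gamma+5\sqrt{\Delta L}$. We show $\Delta^2=O(ms^2)$. As $m\ge1$, we
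may assume $s<\Delta/2$. Let $\mu$ equal $h$ wherever $h=h'$, and let
$|\mu(x)-h(x)|=\frac12-\frac s{2\Delta}$ on the other $\Delta$ points. Define
$\mu'$ in the same way from $h'$. On those $\Delta$ points $\mu'=1-\mu$, so
\begin{equation}\label{eq:sum}
  \err_\mu(a)+\err_{\mu'}(a)\ge\Delta\qquad\text{for every }a\in H.
\end{equation}

Draw independent labels $y'$ with means $\mu$. Only $\Delta$ of them are
random. By Hoeffding's inequality, except with probability
$2|H|e^{-2L}\le1/400$, every $a\in H$ has
$|\err_{y'}(a)-\err_\mu(a)|\le\sqrt{\Delta L}$. In that case
\[
  \err_{y'}(h)\le\frac{\Delta-s}2+\sqrt{\Delta L}
  =\frac\Delta2-\Gamma-\frac32\sqrt{\Delta L}\le k .
\]
So the promise holds, and every valid answer $a$ has
\[
  \err_\mu(a)\le\err_{y'}(h)+r+\sqrt{\Delta L}<\Delta/2 .
\]
The optimal algorithm thus returns such an $a$ with probability at least
$0.66$. By symmetry and~\eqref{eq:sum}, on labels with means $\mu'$ it returns
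such an $a$ with probability at most $0.34$.

At each point $\hel(\mu(x),\mu'(x))\le\frac{16}3(s/\Delta)^2$, because the two
means either coincide or lie in $[\frac14,\frac34]$ at distance $s/\Delta$.
Lemma~\ref{lem:tv} now gives $0.32^2\le\frac{128}3\,ms^2/\Delta^2$, as
required.
\end{proof}

\end{document}
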